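# On the Completeness of the Power Spectrum at Finite Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-body descriptors of atomic environments are incomplete, yet models built on them work well for dense matter. Known arguments for generic uniqueness do not explain this, because they need to resolve individual neighbour distances. We prove that a resolution independent of the number $n$ of neighbours is enough. With $O(n)$ features, the power spectrum determines a dense environment to any prescribed accuracy, outside a set of exponentially small probability. This applies to thermally sampled liquids, glasses and crystals. For a solid with independent thermal displacements, $O(n\log^4 n)$ features determine the environment exactly with probability at least $1-1/n$, and the Lipschitz constant of the inverse does not grow with $n$.

---

Many machine-learning models of matter describe the surroundings of an atom by 3-body correlations, such as symmetry functions [1] or the SOAP power spectrum [2]. Pozdnyakov *et al.* [3] showed that different environments can share these features, and that nearly degenerate pairs degrade regression even when no pair is exactly degenerate. Later work found singularities of the feature map [4] and, for every finite truncation, continuous families with identical features [5].

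How often near-degeneracies occur has remained open [3–5]. In a silicon database, the authors of Ref. [3] found them at a short cutoff but not at a longer one. They suggested that degeneracies thin out as neighbours are added. Their uniqueness argument labels each atom by its distance from the centre, so it does not cover this regime. At fixed density those distances are typically $n^{-2/3}$ apart, and a radial function of fixed width covers of the order of $n^{2/3}$ atoms. In this Letter we show that near-degeneracies nevertheless become exponentially rare.

Let $B$ be the ball of radius $R$ around the central atom. An *environment* $X$ consists of $n$ points $x_i=r_iu_i\in B$, with $r_i>0$ and $|u_i|=1$, at mutual distances of at least 1. We assume $n\ge R^3/K$ for a fixed $K\geq1$, so that $n\asymp R^3$. We use radial functions of width $\sigma$,
$$g_a(r)=\cos\big[\tfrac\pi2(r/\sigma-a)\big]\quad\text{for }|r/\sigma-a|\le1,\qquad a=0,1,\dots,$$
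extended by zero. The real spherical harmonics $Y_{\ell m}$ are orthonormal for the uniform probability measure, and are truncated at $L=\lceil\gamma R\rceil$. The density coefficients and the power spectrum are the matrices
$$(M_\ell)_{am}=\sum_i g_a(r_i)Y_{\ell m}(u_i),\qquad p_\ell=(2\ell+1)^{-1/2}M_\ell M_\ell^{\mathsf T}.$$
For fixed $\gamma$ there are $O(n/\sigma^2)$ features. We compare two environments with $n$ atoms by
$$d^{(2)}(X,X')^2=\frac1{n^2L}\sum_{\ell=1}^L\|p_\ell(X)-p_\ell(X')\|_F^2,$$
$$d(X,X')^2=\min_{Q\in O(3),\ \pi\in S_n}\ \frac1n\sum_i\min\big(1,|Qx_i-x'_{\pi(i)}|^2\big).$$
In this normalization, the feature vector of uniformly scattered atoms has length of order one.

**Theorem 1.** *For every $K,\gamma\ge1$ and $\delta>0$ there are $\epsilon,c,\sigma_0,R_0>0$ with the following property. Let $\sigma\le\sigma_0$ and $R\ge R_0$. The environments $X$ for which some environment $X'$ satisfies*
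$$d^{(2)}(X,X')\le\epsilon\quad\text{and}\quad d(X,X')\ge\delta$$
*occupy a volume of at most $\sigma^{cn}|B|^n$.*

If $X$ has probability density at most $e^{An}|B|^{-n}$, the exceptional set has probability at most $(e^A\sigma^c)^n$. This is below $e^{-n}$ at a resolution that does not depend on $n$. A Boltzmann distribution obeys such a density bound whenever the magnitude of the energy is $O(nk_BT)$ and the allowed configurations fill a fraction $e^{-O(n)}$ of $B^n$. No decay of correlations is required.

Theorem 1 allows a small fraction of the atoms to be misplaced, and these might be the ones that govern an atom-centred property. To control every atom we consider an *Einstein solid*. Its atoms are independent, with probability densities at most $K$. Their supports lie in $B$, have diameter at most $K$, and are at least 1 apart. Every ball of radius $K$ in $B$ contains a ball of radius $1/K$ on which some atom has density at least $1/K$. The sites may be crystalline or amorphous.

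**Theorem 2.** *For every $K$ there are $\gamma,c,C,R_0>0$ with the following property. Let $R\ge R_0$ and $1/R\le\sigma\le c/\log^2n$. With probability at least $1-1/n$, an Einstein solid $X$ satisfies*
$$d(X,X')\le C\,d^{(2)}(X,X')\qquad\text{for every environment }X'\text{ with }n\text{ atoms}.$$

The competitor $X'$ may be chosen with full knowledge of $X$. The inequality therefore excludes degenerate partners, nearly degenerate partners and directions of vanishing sensitivity at once. It forces the Jacobian of the features to have rank $3n-3$, so the feature count $O(n\log^4n)$ is optimal up to the logarithms.

Both theorems yield accurate models. Suppose that a property obeys $|f(X)-f(X')|\le d(X,X')$, and set
$$F(X)=\inf_{X'}\big[f(X')+\lambda\, d^{(2)}(X,X')\big].$$
This is a $\lambda$-Lipschitz function of the power spectrum. For $\lambda=1/\epsilon$ it satisfies $f-\delta\le F\le f$ outside the exceptional set of Theorem 1, since $d\le1$. For $\lambda=C$ it equals $f$ wherever the conclusion of Theorem 2 holds. Thus the required steepness of the model does not grow with $n$.

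The proofs, given in the Supplementary material, rest on a comparison of entropies. The power spectrum loses one orthogonal matrix for each $\ell$. Together these contain $O(L^3)=O(n)$ unknowns, *whatever the radial resolution*. A choice of matrices that does not act like a rotation spreads atoms into diffuse patterns. The probability that these patterns recombine into atoms is at most $\sigma^{cn}$. For small fixed $\sigma$, this outweighs the $e^{O(n)}$ distinguishable choices.

There are precedents in both signal processing and invariant theory. The missing orthogonal matrices are those of Kam's method in cryo-electron microscopy [6]. Using atomicity to fix phases goes back to Sayre [7], and the principle that mixing destroys random sparsity underlies dictionary learning [8]. Bendory *et al.* [9] recover generic point masses from an exact second moment. Finite-dimensional uniqueness and stability are known for priors placed in generic position [10], but the set of atomic densities cannot be repositioned in this way. In invariant theory, Boutin and Kemper [11] proved generic reconstruction from exact distances, whereas separating *all* $n$-point clouds requires polynomials of degree of order $n^2$ [12]. Reconstruction from compact descriptors has also been studied numerically [13]. We know of no earlier proof of uniqueness or stability for dense atomic environments at a resolution comparable to that used here.

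Our results are asymptotic, and the constants are far from practical values. They concern one species and a sharp cutoff, and say nothing about small molecules such as methane. We do not know whether Theorem 2 holds at fixed $\sigma$, or for interacting liquids. Within these limits, they confirm the suggestion of Ref. [3] that many neighbours make 3-body features reliable.

**References**

1. J. Behler and M. Parrinello, Phys. Rev. Lett. **98**, 146401 (2007).
2. A. P. Bartók, R. Kondor and G. Csányi, Phys. Rev. B **87**, 184115 (2013).
3. S. N. Pozdnyakov, M. J. Willatt, A. P. Bartók, C. Ortner, G. Csányi and M. Ceriotti, Phys. Rev. Lett. **125**, 166001 (2020); arXiv:2001.11696.
4. S. N. Pozdnyakov, L. Zhang, C. Ortner, G. Csányi and M. Ceriotti, Open Res. Europe **1**, 126 (2021).
5. M. Domina and M. Ceriotti, arXiv:2607.26984.
6. Z. Kam, J. Theor. Biol. **82**, 15 (1980).
7. D. Sayre, Acta Cryst. **5**, 60 (1952).
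8. D. A. Spielman, H. Wang and J. Wright, *Exact recovery of sparsely-used dictionaries*, COLT (2012).
9. T. Bendory, Y. Khoo, J. Kileel, O. Mickelin and A. Singer, PNAS **120**, e2216507120 (2023).
10. T. Bendory and D. Edidin, SIAM J. Math. Data Sci. **6**, 254 (2024); T. Amir, T. Bendory, N. Dym and D. Edidin, *The stability of generalized phase retrieval problem over compact groups* (2025).
11. M. Boutin and G. Kemper, Adv. Appl. Math. **32**, 709 (2004).
12. S. Hordan, H. Derksen, M. Petrache and N. Dym, arXiv:2610.26612.
13. J. Nigam, T. Phung, A. Daigavane, A. Mansouri Tehrani and T. Smidt, arXiv:2607.20338.
14. F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls* (Springer, 2013), Sec. 2.6.
15. G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, 1975).
16. R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970).
17. J. A. Tropp, Found. Comput. Math. **12**, 389 (2012), Theorem 1.6.
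18. J. Marzo and J. Ortega-Cerdà, *Equivalent norms for polynomials on the sphere*, Int. Math. Res. Not. (2008).
19. S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, *Low-rank solutions of linear matrix equations via Procrustes flow*, ICML (2016), Lemma 5.4.

# Supplementary material

Throughout, $\sigma\le1/20$ and $R$ is large in terms of the fixed parameters. Unless stated otherwise, the constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $K$.

## 1 Atomic states

### 1.1 Localization

Fix a smooth $h:\mathbb R\to[0,1]$ that vanishes outside $[1/2,1]$ and equals 1 on $[0.6,0.9]$. Let $\alpha_\ell\propto h(\ell/L)$, with $\sum_\ell(2\ell+1)\alpha_\ell=1$. We keep only the channels with $\alpha_\ell>0$. Write $Y_\ell=(Y_{\ell m})_m$ and define
$$e_r=(g_a(r))_a,\quad \phi_u=\big(\sqrt{\alpha_\ell}\,Y_\ell(u)\big)_\ell,\quad \psi_{ru}=e_r\otimes\phi_u,\quad \rho(X)=\sum_i\psi_{x_i}.$$
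The first three are unit vectors. We abbreviate $\psi_i=\psi_{x_i}$, and denote the standard radial basis vectors by $\mathbf b_a$.

The kernel $\langle\phi_u,\phi_{u'}\rangle=\sum_\ell(2\ell+1)\alpha_\ell P_\ell(u\cdot u')$ has a smooth cutoff, and therefore satisfies [14]
$$|\langle\phi_u,\phi_{u'}\rangle|\le C(1+L|u-u'|)^{-8}.\tag{S1}$$
The same bound holds with up to two derivatives in each variable, at the cost of a factor $L$ per derivative.

Since $\int e_re_r^{\mathsf T}dr\preceq C\sigma$ and $\alpha_\ell\le CL^{-2}\le CR^{-2}$, orthogonality of the harmonics gives
$$\int_B\langle f,\psi_x\rangle^2dx\le C\sigma\|f\|^2.\tag{S2}$$
Let $\Pi_x$ project onto the span of $\mathbf b_a\otimes\phi_u$ and $\mathbf b_a\otimes\nabla\phi_u$, for $|a-r/\sigma|\le2$. The vector $\phi_u$ and its derivatives in two perpendicular directions are mutually orthogonal, and the derivatives have norm $\asymp L$. The same calculation thus gives (S2) with $\|\Pi_xf\|^2$ as the integrand.

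Because $e_r\cdot e_{r'}\ge0$, any unit vectors $\phi,\phi'$ satisfy
$$\|e_r\otimes\phi-e_{r'}\otimes\phi'\|\asymp\|e_r-e_{r'}\|+\|\phi-\phi'\|.\tag{S3}$$
Combining this with (S1), and with $1-P_\ell(\cos\theta)\asymp\min(1,\ell^2\theta^2)$ for $\theta\le\pi/2$, gives
$$\|\psi_x-\psi_{x'}\|\asymp\min\big(1,|r-r'|/\sigma+L|u-u'|\big)\ge\min(1,|x-x'|).\tag{S4}$$

### 1.2 Consequences of the minimal distance

Two atoms whose radii differ by at most $10\sigma$ have directions at least $1/(2R)$ apart. States whose radii differ by $2\sigma$ or more are orthogonal. We obtain the following facts by bounding the row sums of Gram matrices with (S1).

**(i)** For every $x$, all terms of $\sum_i|\langle\psi_x,\psi_i\rangle|$ except the largest add up to $O(\gamma^{-8})$. Hence $\sum_i\langle f,\psi_i\rangle^2\le C\|f\|^2$, and a sum of $k$ of the $\psi_i$ has norm $O(\sqrt k)$.

**(ii)** Displace some atoms so that their states change by $\mu_i$, with $\|\mu_i\|\le\tau\le c$. Put $T=\sum\|\mu_i\|^2$. Then
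$$\Big\|\sum\mu_i\Big\|^2=(1+O(\gamma^{-8}))\,T.$$
Indeed, by (S4) and the derivative bounds, $|\langle\mu_i,\mu_j\rangle|\le C\|\mu_i\|\|\mu_j\|(L|u_i-u_j|)^{-8}$ for distinct atoms with overlapping radial parts. Expanding the angular factor to first order also gives $\mu_i=\lambda_i+\nu_i$, with $\lambda_i$ in the range of $\Pi_{x_i}$. The bounds on second derivatives show in the same way that
$$\sum\|\nu_i\|^2+\Big\|\sum\nu_i\Big\|^2=O(\tau^2T).$$

**(iii)** By packing, at most $CR(1+R\theta)^2$ atoms lie within an angle $\theta$ of a line through the centre. At most $CR^2(1+R\theta)$ lie within an angle $\theta$ of a plane through it. The first bound and (S1) give $\sum_i\langle f,\phi_{u_i}\rangle^2\le CR\|f\|^2$.

### 1.3 The missing phases

The group $\mathcal U=\prod_\ell O(2\ell+1)$ acts on the angular factor, and contains the action of $O(3)$. Define
$$z=\min_{U\in\mathcal U}\|U\rho(X)-\rho(X')\|,\qquad \Delta^2=\min_{Q,\pi}\sum_i\|\psi_{Qx_i}-\psi_{x'_{\pi(i)}}\|^2.$$
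Then
$$z^2=\sum_\ell\alpha_\ell\min_{O\in O(2\ell+1)}\|M_\ell O-M'_\ell\|_F^2.\tag{S5}$$
Put $A=M_\ell M_\ell^{\mathsf T}$ and $A'=M'_\ell M_\ell'^{\mathsf T}$. The minimum in (S5) equals $\operatorname{tr}A+\operatorname{tr}A'-2\|\sqrt A\sqrt{A'}\|_1$, which is at most $\|\sqrt A-\sqrt{A'}\|_F^2$. The Powers–Størmer inequality [16] bounds this by the trace norm $\|A-A'\|_1$. Since $A-A'$ has rank at most $2(2\ell+1)$, Cauchy–Schwarz and (S4) give
$$z^2\le Cn\,d^{(2)},\qquad \sqrt n\,d\le C\Delta.\tag{S6}$$

## 2 Rigidity

An element of $\mathcal U$ that sends individual atoms to atoms must act on them like an isometry.

**Lemma 1.** *For any environments $X,X'$, any numbering of their atoms and any $U\in\mathcal U$,*
$$\Delta^2\le C\gamma^2\sum_i\|U\psi_{x_i}-\psi_{x'_i}\|^2.$$

### 2.1 Recovering one angle

Let $s,s'\in[0,\pi]$ with $\sin s\ge\beta>0$. Put $y=\cos s$, $y'=\cos s'$ and $v_\ell=P_\ell(y)-P_\ell(y')$. Let $J$ be the set of integers in $[0.6L,0.9L]$. We claim that, for large $L$,
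$$\sum_{\ell\in J}v_\ell^2\ge c_\beta\min(1,L^2|s-s'|^2).\tag{S7}$$
We use Laplace's formula [15, Theorem 8.21.2], which holds uniformly for $\sin\theta\ge\beta/2$:
$$\sqrt\ell\,P_\ell(\cos\theta)=a(\theta)\cos\big[(\ell+\tfrac12)\theta-\tfrac\pi4\big]+O_\beta(1/\ell),\qquad a(\theta)^2=\frac2{\pi\sin\theta}.$$

If $|s-s'|\ge\beta/2$, the Legendre recurrence gives
$$(y-y')P_\ell(y)=\tfrac{\ell+1}{2\ell+1}v_{\ell+1}+\tfrac{\ell}{2\ell+1}v_{\ell-1}-y'v_\ell.$$
The squares of the left side add up to at least $c_\beta$ over the interior of $J$, which proves (S7).

If $1/L\le|s-s'|\le\beta/2$, the terms with frequencies $2s$, $2s'$ and $s+s'$ average to $o(1)$. The mean of $\ell v_\ell^2$ over $J$ is therefore
$$\tfrac12\big(a(s)^2+a(s')^2\big)-a(s)a(s')\operatorname*{mean}_{\ell\in J}\cos\big[(\ell+\tfrac12)(s-s')\big]+o(1).$$
Summing a geometric series shows that the last mean is at most $1-c$. This again gives (S7).

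If $|s-s'|\le1/L$, we use the Christoffel–Darboux identity in the form
$$(y-y')\sum_{k\le\ell}(2k+1)P_k(y)P_k(y')=(\ell+1)\big[P_\ell(y)v_{\ell+1}-P_{\ell+1}(y)v_\ell\big].$$
For $\ell\in J$ we have $\cos[(k+\frac12)(s-s')]\ge\frac12$ throughout the sum, so Laplace's formula shows that the sum is at least $cL$. Hence $|v_\ell|+|v_{\ell+1}|\ge c_\beta\sqrt L\,|s-s'|$, and (S7) follows.

### 2.2 Recovering the isometry

Put $f_i=\phi_{u'_i}-U\phi_{u_i}$, with components $f_{i,\ell}$, and $\mathcal E=\sum\|f_i\|^2$. Let $s_{ij}$ and $s'_{ij}$ be the angles between atoms in $X$ and $X'$. Since $U$ is orthogonal on each channel,
$$(2\ell+1)\alpha_\ell\big[P_\ell(\cos s'_{ij})-P_\ell(\cos s_{ij})\big]=\langle f_{i,\ell},\phi_{u'_j}\rangle+\langle U\phi_{u_i},f_{j,\ell}\rangle.$$
By (iii), the squares of the right side sum over $i,j,\ell$ to $O(R\mathcal E)$.

Also by (iii), there is $\beta=\beta(K)>0$ such that at least half of all quadruples of atoms have $|\det(u_i,u_j,u_k)|\ge4\beta$ for each of their triples. Define $\omega_{ij}=\min(1,L^2|s_{ij}-s'_{ij}|^2)$ if $\sin s_{ij}\ge\beta$, and $\omega_{ij}=0$ otherwise. As $(2\ell+1)\alpha_\ell\ge c/L$ on $J$, (S7) gives
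$$W:=\frac1n\sum_{i,j}\omega_{ij}\le \frac{CL^2R\,\mathcal E}{n}\le C\gamma^2\mathcal E.$$

By Markov's inequality, one of those quadruples has two further properties. The $\omega_{ij}$ within it sum to at most $CW/n$, and those between it and all atoms sum to at most $CW$. We call its members anchors.

Suppose $CW/n<1$. The anchors have well-conditioned Gram matrices, so some $Q\in O(3)$ maps their directions to the primed ones with error $O(\sqrt{W/n}/L)$. Every atom $j$ has $\sin s_{ij}\ge\beta$ for at least three anchors $i$. Taking inner products with these three directions gives
$$\min(1,L^2|Qu_j-u'_j|^2)\le C\Big(\frac Wn+\sum_{i\text{ anchor}}\omega_{ij}\Big).$$
If $CW/n\ge1$, this holds for any $Q$. Summing over $j$ yields $\sum_j\|\phi_{Qu_j}-\phi_{u'_j}\|^2\le C\gamma^2\mathcal E$. Lemma 1 now follows from (S3). ∎

## 3 Fixed resolution

### 3.1 Sparse sums

A sum with small variance can become large essentially only through one of its terms.

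**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be bounded martingale differences in a Euclidean space, with conditional second moments at most $V/n$. Put $\xi_0=0$, $S=\sum\xi_i$ and $D=\min_{0\le i\le n}|S-\xi_i|$. Then $\mathbb ED^4\le4V^2$.*

*Proof.* Let $A=2\sum_{i<j}\xi_i\cdot\xi_j$ and $H=\sum_i|\xi_i|^2|S-\xi_i|^2$. Martingale orthogonality gives $\mathbb EA^2\le2V^2$. Splitting $S-\xi_i$ into its earlier and later terms gives $\mathbb EH\le V^2$. Moreover,
$$D^4\le D^2|S|^2=D^2\Big(\sum|\xi_i|^2+A\Big)\le H+\tfrac12(D^4+A^2).$$
Thus $D^4\le2H+A^2$. ∎

### 3.2 Proof of Theorem 1

In this section, constants may also depend on $\gamma$. We prove the theorem with its two conditions replaced by
$$z\le\epsilon\sqrt n,\qquad\Delta\ge\delta\sqrt n.\tag{S8}$$
By (S6), this implies the stated version. Take $\epsilon=\eta$ small in terms of $\delta$, and then $\sigma_0$ small in terms of $\eta$.

*Fixing the phases.* The group $\mathcal U$ lies in the unit ball of a normed space of dimension $O(L^3)=O(n)$. It therefore has an $\eta$-net in operator norm with at most $(3/\eta)^{Cn}$ elements. For $U$ in this net, let $\mathcal B_U$ be the set of environments $X$ having a partner $X'$ with
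$$\|U\rho(X)-\rho(X')\|\le C\eta\sqrt n,\qquad\Delta\ge\delta\sqrt n.$$
By (i), these sets cover the exceptional set. Put $\Lambda=\sigma^{-1/4}$. It suffices to show that each $\mathcal B_U$ has volume at most $\Lambda^{-\eta^2n}|B|^n$, because
$$(3/\eta)^{Cn}\Lambda^{-\eta^2n}\le\sigma^{\eta^2n/8}$$
for small $\sigma$. Suppose that some $\mathcal B_U$ is larger, and draw $X$ uniformly from it.

*Revealing the atoms.* Let $q_i$ be the conditional density of $x_i$ given the preceding atoms, relative to the uniform probability on $B$. The chain rule gives $\sum_i\mathbb E\log q_i(x_i)\le\eta^2n\log\Lambda$. The negative part of each logarithm has mean at most 1.

Call $i$ *regular* if $q_i(x_i)\le\Lambda$. The expected number of irregular atoms is at most $\eta^2n+n/\log\Lambda\le2\eta^2n$. Let $m_i$ be the conditional mean of $\psi_i\mathbf 1_{i\text{ regular}}$, and put
$$\zeta_i=\psi_i\mathbf 1_{i\text{ regular}}-m_i,\qquad Z=\sum_i\zeta_i,\qquad V=C\Lambda\sigma.$$
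By (S2), for every unit vector $f$ the conditional second moment of $\langle f,\zeta_i\rangle$ is at most $V/n$. Likewise $\|m_i\|^2\le V/n$. We may assume $V\le\eta^2$. Martingale orthogonality gives $\mathbb E\|Z\|^2\ge(1-3\eta^2)n$. Applying (i) to the irregular atoms, we obtain
$$\mathbb E\|\rho(X)-Z\|^2\le C\eta^2n,\qquad \mathbb E\|\rho(X)\|^2\ge(1-C\eta)n.\tag{S9}$$

*Bounding false peaks.* For a radial index $a$ and a direction $u$, apply Lemma 2 to
$$\xi_i=\big(\langle U\zeta_i,\mathbf b_a\otimes\phi_u\rangle,\ \langle U\zeta_i,\mathbf b_{a+1}\otimes\phi_u\rangle\big).$$
Call the resulting distance $D(a,u)$, and define
$$G=n^{3/4}\Big[\frac{CL^2}{\eta^2}\sum_a\int D(a,u)^4\,du\Big]^{1/4}.$$
There are $O(R/\sigma)$ radial indices, and $V^2/\sigma=O(\sqrt\sigma)$. Hence $\mathbb EG\le Cn(\sqrt\sigma/\eta^2)^{1/4}\le\eta n$. Note that $G$ depends on $X$ but not on its partner.

Now let $X'$ be any partner of $X$, and put $a_j=\lfloor r'_j/\sigma\rfloor$. In the cap of radius $\eta/L$ around $u'_j$, choose $u''_j$ at which $D(a_j,\cdot)^4$ is at most its average over the cap. Caps with the same $a_j$ are disjoint, so Hölder's inequality gives $\sum_jD(a_j,u''_j)\le G$. Write $\psi''_j=e_{r'_j}\otimes\phi_{u''_j}$. By (ii), $\sum_j\psi''_j$ is within $C\eta\sqrt n$ of $\rho(X')$, and hence of $U\rho(X)$.

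Set
$$w_j=\max\big(0,\ \max_i\langle U\psi_i,\psi_{x'_j}\rangle\big)\le1.$$
The vector $e_{r'_j}$ is a unit combination of $\mathbf b_{a_j}$ and $\mathbf b_{a_j+1}$. The definition of $D$ therefore gives $\langle UZ,\psi''_j\rangle\le w_j+C\eta+D(a_j,u''_j)$. Summing over $j$,
$$\|\rho(X)\|^2\le\sum_jw_j+G+C\sqrt n\,\|\rho(X)-Z\|+C\eta n.$$
By (S9) and the bound on $\mathbb EG$, some $X\in\mathcal B_U$ and its partner satisfy $\sum_j(1-w_j)\le C\eta n$.

*Matching the atoms.* By (S4), the states of distinct atoms of $X'$ are at distance at least $c$. Thus all $j$ for which $1-w_j$ is below a small constant attain their maxima at distinct $i$. There are only $O(\eta n)$ other indices $j$. Extending this matching to a bijection gives
$$\sum_i\|U\psi_{x_i}-\psi_{x'_i}\|^2\le C\eta n.$$
Lemma 1 yields $\Delta^2\le C\eta n$. For small $\eta$, this contradicts $\Delta\ge\delta\sqrt n$. ∎

## 4 Thermal displacements

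Let $X$ be an Einstein solid, and write $\rho=\rho(X)$. For an operator $E=\bigoplus_\ell E_\ell$ on the angular factor, put $\|E\|_*^2=n\sum_\ell\alpha_\ell\|E_\ell\|_F^2$. Constants in this section may depend on $K$ and $\gamma$.

**Lemma 3.** *Fix $0<\eta<1/2$. Suppose that $\sigma\ge1/R$ and that $\sigma\log^2n$ is sufficiently small. With probability at least $1-1/(2n)$, every $E$ satisfies*

- *(a)* $\sum_i\|E\psi_i\|^2\ge c\|E\|_*^2$;
- *(b)* $\|E\rho\|^2\ge(1-\eta)\sum_i\|E\psi_i\|^2$;
- *(c)* $\sum_i\|\Pi_{x_i}E(\rho-\psi_i)\|^2\le\eta\|E\rho\|^2$.

*Proof.* We write $W\lesssim w$ when the $L^p$ norm of $W$ is $O(w)$ for $p=O(\log n)$. Such bounds multiply, by Hölder's inequality, and survive a maximum over polynomially many variables. They imply $W\le Cw$ with probability $1-n^{-2}$.

We use the matrix Bernstein inequality [17] in the following form. Let $Z_i$ be independent centred matrices with dimensions polynomial in $n$. If $\|Z_i\|\le b$, and both $\sum\mathbb EZ_iZ_i^{\mathsf T}$ and $\sum\mathbb EZ_i^{\mathsf T}Z_i$ have norm at most $v$, then
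$$\Big\|\sum Z_i\Big\|\lesssim\sqrt{v\log n}+b\log n.$$
The probability densities of the atoms add up to at most $K$, because their supports are disjoint.

**(a)** Put $G_\ell=\sum_iY_\ell(u_i)Y_\ell(u_i)^{\mathsf T}$. Take $\asymp R$ disjoint shells of thickness $2K$ between the radii $R/2$ and $R$. In each shell, the mean angular density of atoms is at least $cR^2$ on a set that fills a fixed fraction of every cap of radius $C/L$.

The Logvinenko–Sereda theorem on the sphere [18] says that such a set carries a fixed fraction of the squared $L^2$ norm of every polynomial of degree at most $L$. Hence $cn\preceq\mathbb EG_\ell\preceq Cn$. Bernstein's inequality gives $\|G_\ell-\mathbb EG_\ell\|\lesssim\sqrt{nL\log n}=o(n)$, which proves (a).

**(b)** Fix $\ell$. Let $A_i=e_{r_i}Y_\ell(u_i)^{\mathsf T}$ and $\Xi_i=A_i-\mathbb EA_i$, so that $\|\Xi_i\|\le C\sqrt L$. For a fixed radial projection $\Theta$ of rank $k$, integration gives
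$$\sum\mathbb EA_iA_i^{\mathsf T}\preceq C\sigma n,\qquad\sum\mathbb EA_i^{\mathsf T}\Theta A_i\preceq C\sigma R^2k.$$
Thus every partial sum $\Xi_I=\sum_{i\in I}\Xi_i$ satisfies
$$\|\Xi_I\|\lesssim\sqrt{n\log n},\qquad\|\Theta\,\Xi_I\|\lesssim\sqrt{\sigma n\log n}\quad\text{if }k\le2L+1.\tag{S10}$$
Let $\Xi$ be the full sum, and let $\Theta$ project onto the range of $\mathbb EM_\ell$. For a uniformly random subset $I$,
$$M_\ell^{\mathsf T}M_\ell\succeq\Xi^{\mathsf T}(1-\Theta)\Xi=\sum_i\Xi_i^{\mathsf T}\Xi_i+4\,\mathbb E_I\,\Xi_I^{\mathsf T}\Xi_{I^c}-\Xi^{\mathsf T}\Theta\,\Xi.$$
Condition on the atoms outside $I$, and apply (S10) with the projection onto the range of $\Xi_{I^c}$. This shows that the middle term has norm $\lesssim\sqrt\sigma\,n\log n$. The last term is smaller.

The radial density of each atom is bounded. Cauchy–Schwarz therefore gives $\sum_i\|(\mathbb EA_i)f\|^2\le C\sigma n\|f\|^2$. Consequently the first term differs from $G_\ell$ by $O(\sqrt\sigma\,n)$. Altogether $M_\ell^{\mathsf T}M_\ell\succeq(1-\eta)G_\ell$, which is (b).

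**(c)** Again take a random subset $I$, and put $\rho'=\sum_{j\notin I}\psi_j$. Then
$$\Pi_{x_i}E(\rho-\psi_i)=4\,\mathbb E_I\,\mathbf 1_{i\in I}\,\Pi_{x_i}E\rho'.\tag{S11}$$
Condition on $I$ and on the atoms outside it. Let $k$ be the largest number of these atoms covered by one radial function. The quadratic forms $E\mapsto\|\Pi_{x_i}E\rho'\|^2$, for $i\in I$, are independent. By (S2), their means add up to at most $C\sigma\|E\rho'\|^2$.

Each form is at most $C(Lk/n)\|E\|_*^2$. Indeed, every radial component of $\rho'$ has squared norm $O(k)$. Also $\|E^{\mathsf T}\chi\|^2\le C(L/n)\|E\|_*^2$ when $\chi$ is $\phi_u$ or one of its normalized derivatives.

Apply Bernstein's inequality on the space of operators $E$, with the squared norm
$$N(E)^2=\sigma\|E\rho'\|^2+(\sigma+Lk/n)\|E\|_*^2.$$
It gives
$$\sup_E\ N(E)^{-2}\sum_{i\in I}\|\Pi_{x_i}E\rho'\|^2\lesssim\log n.$$

Now remove the conditioning. The scalar Bernstein inequality gives $k\lesssim\sigma R^2$. Furthermore $2\rho'-\rho=\sum_j\pm\psi_j$ with independent signs, and the first estimate in (S10) also holds for $\sum_j\pm A_j$. Hence
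$$\sup_E\frac{N(E)^2}{\|E\rho\|^2+\|E\|_*^2}\lesssim\sigma\log n.$$
By (S11) and Jensen's inequality, the left side of (c) is at most $C\sigma\log^2n\,(\|E\rho\|^2+\|E\|_*^2)$ for all $E$, with probability $1-n^{-2}$. Finally, (a) and (b) give $\|E\|_*\le C\|E\rho\|$. ∎

## 5 Exact recovery

We now prove Theorem 2. Choose $\gamma$ large in terms of $K$, put $\tau=\gamma^{-3}$, and choose $\eta$ small in terms of $\gamma$. Constants in $O(\cdot)$ depend only on $K$, while $C_\gamma$ may also depend on $\gamma$. We take $R\ge1/\eta$.

After symmetrization over the numbering, an Einstein solid has density at most $K^n/n!\le e^{Cn}|B|^{-n}$. So with probability at least $1-1/n$, Lemma 3 holds and $X$ lies outside the exceptional set (S8) for $\delta=\eta$. Fix such an $X$, and let $\epsilon$ be the corresponding constant in (S8).

Suppose that some $X'$ has $\Delta>0$ and
$$z\le\min(\eta,\epsilon/2)\,\Delta.$$
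Since $\Delta\le2\sqrt n$, we have $z\le\epsilon\sqrt n$, and therefore $\Delta\le\eta\sqrt n$. Transform $X'$ so that the optimal $Q$ is the identity. Let $U$ attain $z$, and put $E=U-1$ and $\mu=\rho(X')-\rho$. Then $\|E\rho-\mu\|\le\eta\Delta$.

Call $i$ *matched* if some atom of $X'$ has a state within $\tau$ of $\psi_i$. By (S4), that atom is unique and differs for different $i$. Label it $x'_i$, and put $\mu_i=\psi_{x'_i}-\psi_i$. Let $T=\sum\|\mu_i\|^2$, and let $m$ be the number of unmatched atoms. The definition of $\Delta$ and (i) give
$$T+\tau^2m\le\Delta^2,\qquad\Big\|\mu-\sum\mu_i\Big\|=O(\sqrt m).\tag{S12}$$
In particular $m\le C_\gamma\eta^2n$. By (ii) and Lemma 3(a,b), both $\|E\rho\|$ and $\|E\|_*$ are at most $C_\gamma\Delta$.

### 5.1 Unmatched atoms

For an unmatched atom, (i) gives
$$\langle\psi_i,\mu\rangle\le-\tau^2/2+O(\gamma^{-8})\le-\tau^2/4.$$
By (i) and Lemma 3(c),
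$$\sum_i\big(\langle\psi_i,\mu\rangle-\langle\psi_i,E\psi_i\rangle\big)^2\le C_\gamma\eta\Delta^2.$$
Thus all but $C_\gamma\eta\Delta^2$ of the unmatched atoms satisfy $\|E\psi_i\|\ge\tau^2/8$. Let $\Omega$ be the set of those that do.

We show that $E$ cannot concentrate on so small a set. We have $P_\ell(\cos s)^2\le C/(1+L\sin s)$ [15, Theorem 7.3.3]. Fix $i$. A dyadic decomposition and (iii) show that the atoms with $\sin s_{ij}\le\eta$ contribute $O(\eta R^2)$ to $\sum_{j\in\Omega}P_\ell(u_i\cdot u_j)^2$. The others contribute at most $Cm/(L\eta)\le C_\gamma\eta R^2$. Since $\|E_\ell\|\le2$, Cauchy–Schwarz gives
$$\begin{aligned}\sum_{i\in\Omega}\|E\psi_i\|^2&\le2\sum_\ell\alpha_\ell\|E_\ell\|_F(2\ell+1)\Big(\sum_{i,j\in\Omega}P_\ell(u_i\cdot u_j)^2\Big)^{1/2}\\&\le C_\gamma\sqrt{L/n}\;\|E\|_*\sqrt{\eta R^2|\Omega|}\ \le\ C_\gamma\Delta\sqrt{\eta|\Omega|}.\end{aligned}$$
The left side is at least $\tau^4|\Omega|/64$, so $|\Omega|\le C_\gamma\eta\Delta^2$. For small $\eta$ we conclude that $m\le\tau^2\Delta^2$.

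### 5.2 Matched atoms

Equation (S12) and (ii) now give
$$\Big\|E\rho-\sum\mu_i\Big\|=O(\tau\Delta),\qquad\|E\rho\|^2=T+O(\tau\Delta^2).$$
By Lemma 3(b), $\sum_i\|E\psi_i\|^2\le T+O(\tau\Delta^2)$.

Write $\mu_i=\lambda_i+\nu_i$ as in (ii). The remainders $\nu_i$ contribute $O(\tau\Delta^2)$ to each expression below. Since $\lambda_i$ lies in the range of $\Pi_{x_i}$, Lemma 3(c) lets us replace $E\psi_i$ by $E\rho$:
$$\sum\langle\mu_i,E\psi_i\rangle=\Big\langle\sum\lambda_i,E\rho\Big\rangle+O(\tau\Delta^2)=T+O(\tau\Delta^2).$$
Expanding the square, we obtain
$$\sum_{i\text{ matched}}\|U\psi_{x_i}-\psi_{x'_i}\|^2=\sum_{i\text{ matched}}\|E\psi_i-\mu_i\|^2=O(\tau\Delta^2).$$
Pairing the unmatched atoms arbitrarily adds at most $4m$. Lemma 1 then gives
$$\Delta^2=O(\gamma^2\tau\Delta^2)=O(\Delta^2/\gamma),$$
which is impossible for large $\gamma$. Hence $\Delta\le C'z$ for every $X'$, with $C'$ depending only on $K$.

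### 5.3 Returning to the features

Lemma 3(a,b) shows that $M_\ell^{\mathsf T}M_\ell\succeq n/C_\gamma$. For matrices of equal size, the Procrustes inequality [19] states that
$$\min_O\|MO-M'\|_F^2\le\frac{\|MM^{\mathsf T}-M'M'^{\mathsf T}\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(M^{\mathsf T}M)}.$$
Inserting this into (S5) gives
$$z^2\le\frac{C_\gamma}{nL}\sum_\ell\|p_\ell(X)-p_\ell(X')\|_F^2\le C_\gamma\, n\,d^{(2)}(X,X')^2.$$
Together with $\sqrt n\,d\le C\Delta\le CC'z$, this proves Theorem 2. ∎
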